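# The Exact Worst-Case Error Exponent of Slepian–Wolf Coding for General Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallager's method bounds the error probability of Slepian–Wolf coding with $K$ encoders in terms of $2^K-1$ functions, one for each group of encoders. We determine, for every $K$ and at all rates, the largest error exponent that these functions guarantee for general sources with finite alphabets. It is Gallager's exponent, written as a minimization, with one explicit constraint added to each term. More generally, we find the exact range of the reliability function over all general sources with a given finite entropy profile. We also obtain the sharp zero-error rate region for the class of sets with given degree bounds. Finally, we give a stationary memoryless source on countably infinite alphabets for which two separate encoders have a strictly smaller exponent than each of the three associated single-encoder systems.

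## I. Introduction

The proof of the coding theorem that Gallager gave in 1965 [1] makes no use of typical sequences, and so its first steps apply to any distribution. For $K$ sources that are binned at random with rates $R_1,\dots,R_K$, it gives

$$
P_e^{(n)}\le\sum_{S\neq\emptyset}\exp\Big\{-n\max_{0\le\rho\le1}\big[\rho R_S-J_S^{(n)}(\rho)\big]\Big\},\tag{1}
$$

where $S$ runs over the groups of encoders, $R_S=\sum_{i\in S}R_i$, and

$$
J_S^{(n)}(\rho)=\frac1n\ln\sum_{x_{S^c}}\Big(\sum_{x_S}P_n(x)^{\frac1{1+\rho}}\Big)^{1+\rho}.\tag{2}
$$

Bounds of this kind go back to Gallager [2] and Koshelev [3]. Yang and Qiu [4] showed that, for two general sources with finite alphabets, (1) tends to zero throughout the interior of the rate region of Miyake and Kanaya [5]. They took this as evidence that Gallager's bounds remain tight for general sources, and called for a study of the exponents.

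For a single general source, the exponent was found by Han [6]. For correlated memoryless sources, (1) is exact near the boundary of the rate region, and it was improved at high rates by Csiszár [7] and by Oohama and Han [8]. Further improvements for one encoder with side information appear in [9] and [10]. At high rates it is not clear which terms of (1) reflect a real obstacle. For instance, a joint encoder is not subject to the restriction $\rho\le1$ in the sum-rate term. No converse that merges the encoders can therefore justify that restriction.

In this paper we find the best exponent that the functions (2), for all $\rho>0$, can guarantee. We split a source into layers, indexed by the exponent $d$ of their probability. Each layer and each group $S$ make a contribution to (1). We give an explicit threshold $\Theta_S$ with two properties.

- If $R_S$ exceeds the threshold, the contribution can be removed entirely by appending $O(\log n)$ bits to the random bin indices (Theorem 1).
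- If $R_S$ is below the threshold, there are sources for which no code reduces the exponential order of the contribution (Theorem 2). One source does this for all layers, groups and rates at once.

These are worst-case results. The extremal sources are in general nonstationary, and for a particular source our exponent is only a lower bound.

Several ingredients are borrowed. Coloring a confusability graph is due to Witsenhausen [11], and Kelly and Wagner [9] used degree bounds for this graph to improve exponents. Oohama and Han [8] used the fact that an encoder with few relevant words can identify them. Degree bounds for harmonious colorings [12], [13] correspond to one of the linear forms in our sum-rate threshold. Lemma 1, and the division of words into heavy and light ones, follow the analysis of parallel joins by Beame, Koutris and Suciu [14]. To our knowledge, the complete thresholds, the code that attains them, and the matching converse are new.

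## II. Definitions and Notations

Let $\mathcal K=\{1,\dots,K\}$. A *general source* is an arbitrary sequence of distributions $P_n$ on $\mathcal X_1^n\times\dots\times\mathcal X_K^n$, where the alphabets are finite or countably infinite. We call $x=(x_1,\dots,x_K)$ a *tuple* and $x_i\in\mathcal X_i^n$ a *word*. Logarithms are natural, $[t]^+=\max\{t,0\}$, and $\inf\emptyset=\infty$.

In a code, encoder $i$ maps $x_i$ to one of $M_i$ values, and a decoder estimates $x$ from the $K$ values. We write $M_S=\prod_{i\in S}M_i$. For $R\in[0,\infty)^K$, the *reliability function* $E(R)$ is the supremum of $\liminf_n-\frac1n\ln P_e^{(n)}$ over all sequences of codes with $\limsup_n\frac1n\ln M_i\le R_i$ for each $i$.

For a set $G$ of tuples, $\deg_S(G)$ is the largest number of members of $G$ that agree in all coordinates outside $S$. In particular $\deg_{\mathcal K}(G)=|G|$. A sequence of sets $G_n$ is *$d$-typical* if $\liminf_n-\frac1n\ln P_n(G_n^c)\ge d$. The *entropy profile* of the source is the family of functions

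$$
H_S(d)=\inf\Big\{\limsup_{n\to\infty}\frac1n\ln\deg_S(G_n)\ \Big|\ \{G_n\}\text{ is $d$-typical}\Big\},\qquad d>0.\tag{3}
$$

Thus $H_S(d)$ is the rate that one encoder needs in order to describe $x_S$ with exponent $d$, when $x_{S^c}$ is known at both ends. For $S=\mathcal K$ it is the quantity computed in [6].

A diagonal argument shows that the supremum defining $E(R)$ and the infimum in (3) are attained, and that $H_S$ is left-continuous. By taking intersections, one $d$-typical sequence attains (3) for all $S$.

A vector $h=(h_S)_{S\subseteq\mathcal K}$ of real numbers is *monotone* if $h_\emptyset=0$ and $h_A\le h_S$ whenever $A\subseteq S$. A family $H$ is *admissible* if every $H(d)$ is a monotone vector and every $H_S$ is nondecreasing and left-continuous. The profile of a source is admissible as soon as it is finite, which is always the case for finite alphabets.

For a monotone vector $h$ and a nonempty $S$, define

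$$
\sigma_S(h)=\max\Big\{\frac{h_{\mathcal K}+h_S}{|S|+1},\ \max_{\emptyset\ne B\subseteq S}\frac{h_{\mathcal K}-h_{\mathcal K\setminus B}}{|B|},\ \max_{\emptyset\ne B\subseteq S}\frac{h_S-h_{S\setminus B}}{|B|}\Big\},\tag{4}
$$

$$
\Theta_S(h)=h_{\mathcal K}+h_S-\sigma_S(h).\tag{5}
$$

Since $\sigma_S(h)\le h_{\mathcal K}$, we have $\Theta_S(h)\ge h_S$. Also, $\Theta_S$ is a minimum of linear forms whose coefficients are nonnegative and sum to at most 2. Hence, for $\delta\ge0$,

$$
g_A\le h_A+\delta\ \text{ for all }A\quad\Longrightarrow\quad\Theta_S(g)\le\Theta_S(h)+2\delta.\tag{6}
$$

For two encoders the thresholds are

$$
\Theta_i=\min\Big\{h_1+h_2,\ \frac{h_i+h_{12}}2\Big\},\qquad
\Theta_{12}=h_{12}+\min\Big\{h_1,\ h_2,\ \frac{h_{12}}3\Big\}.\tag{7}
$$

For an admissible $H$, define

$$
E_-(R;H)=\min_{S\ne\emptyset}\ \inf\big\{d+[R_S-H_S(d)]^+\ \big|\ d>0,\ R_S<\Theta_S(H(d))\big\},\tag{8}
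$$

$$
E_+(R;H)=\min_{S\ne\emptyset}\ \inf\big\{d>0\ \big|\ R_S<H_S(d)\big\}.\tag{9}
$$

By (6), $E_-$ is nonincreasing in $H$.

We use two Chernoff bounds. Let $Z$ be a sum of independent random variables with values in $[0,w]$, and let $\mathbb EZ\le w$. Then $\mathbb Ee^{Z/w}\le e^{e-1}$, so

$$
\Pr\{Z>n^2w\}\le e^{2-n^2}.\tag{10}
$$

This bound survives a union over $e^{O(n)}$ events. Secondly, a sum of independent indicators with mean at least $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.

## III. Main Results

We begin with the direct part. By *random binning at rates $R$* we mean that every word $a\in\mathcal X_i^n$ receives an independent uniform index $f_i(a)$ among $M_i=\lceil e^{nR_i}\rceil$ values, independently for different $i$.

**Lemma 1.** *Let $F$ be a nonempty set of $e^{O(n)}$ tuples. For disjoint $C,D\subseteq\mathcal K$, let $L(C,D)$ be the largest number of tuples of $F$ that have the same bin indices in $C$ and the same words outside $C\cup D$. With probability $1-o(1)$, for all $C$ and $D$,*

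$$
L(C,D)\le n^{2|C|}\max_{C'\subseteq C}\frac{\deg_{C'\cup D}(F)}{M_{C'}}.\tag{11}
$$

*Proof:* We have $L(\emptyset,D)=\deg_D(F)$. Let $j\in C$ and $C_0=C\setminus\{j\}$, and condition on the binnings in $C_0$. Fix the bin indices in $C_0$, the words outside $C\cup D$, and an index $b$ for encoder $j$. At most $|F|M_j$ such choices matter.

The number of matching tuples has the form $\sum_aw_a1\{f_j(a)=b\}$, where $w_a\le L(C_0,D)$ and $\sum_aw_a\le L(C_0,D\cup\{j\})$. By (10), with probability $1-o(1)$,

$$
L(C,D)\le n^2\max\big\{L(C_0,D),\ L(C_0,D\cup\{j\})/M_j\big\}.
$$

Induction on $|C|$ gives (11). ∎

The next lemma treats one layer of the source. A *tag* is an additional label that an encoder computes from its own word.

**Lemma 2.** *Fix rates $R$, a monotone vector $h$, and $\delta>0$. Let $G_n$ be nonempty sets with $\deg_A(G_n)\le e^{nh_A}$ for all $A$. Under random binning at rates $R$, there are an event $\mathcal G_n$ of probability $1-o(1)$ and events $\mathcal B_x$, $x\in G_n$, with the following properties.*

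1. *With the maximum of an empty set read as zero,*

$$
\Pr(\mathcal B_x)\le2^K\max\big\{e^{-n(R_S-h_S)}\ \big|\ S\neq\emptyset,\ R_S<\Theta_S(h)+\delta\big\}.\tag{12}
$$

2. *On $\mathcal G_n$ there are tags with $n^{O(1)}$ values such that $x\in G_n$ shares all its bin indices and tags with another tuple of $G_n$ only if $\mathcal B_x$ occurs.*

*Proof:* We first build a tree that does not depend on the binning. Its nodes are pairs $(F,U)$, where $\emptyset\ne F\subseteq G_n$, and $U\subseteq\mathcal K$ is the set of coordinates still to be determined. The root is $(G_n,\mathcal K)$. A node with $U=\emptyset$ is a *closed leaf*.

At any other node, put $g_A=\frac1n\ln\deg_A(F)$, and choose a nonempty $S\subseteq U$ that minimizes

$$
\Delta=R_S-g_S.
$$

If $R_S<\Theta_S(g)+\delta$, the node is an *open leaf*. Otherwise, by (5),

$$
s:=g_{\mathcal K}-\Delta=g_{\mathcal K}+g_S-R_S\le\sigma_S(g)-\delta.\tag{13}
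$$

For $i\in S$, call a word of encoder $i$ *heavy* if it occurs in more than $e^{n\Delta}$ tuples of $F$, and *light* otherwise. Each encoder has at most $e^{ns}$ heavy words.

Split $F$ according to which of the coordinates in $S$ are light, and discard empty parts. If a part $F'$ has a light coordinate, choose one such coordinate $i$ and make $(F',U\setminus\{i\})$ a child. For the part $F^*$ in which all coordinates in $S$ are heavy, there are two cases.

*Case 1: the first expression in (4) attains $\sigma_S(g)$.* Then (13) gives $(|S|+1)s<g_{\mathcal K}+g_S=s+R_S$. Hence $s<R_i$ for some $i\in S$. Make $(F^*,U\setminus\{i\})$ a child.

*Case 2: it does not.* Then $|B|s\le g_A-g_{A\setminus B}-\delta$ for some nonempty $B\subseteq S$ and some $A\in\{\mathcal K,S\}$. Counting the heavy words in $B$ first, we get

$$
\deg_A(F^*)\le e^{n|B|s}\deg_{A\setminus B}(F)\le e^{-n\delta}\deg_A(F).
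$$

Make $(F^*,U)$ a child.

Along each edge of the tree, either $|U|$ falls by one or $\sum_Ag_A$ falls by at least $\delta$. Both quantities are nonnegative and never increase. The depth is therefore at most $K+2^Kh_{\mathcal K}/\delta$, and the number of nodes is bounded independently of $n$.

We now define the tags. At every internal node, each encoder in $S$ reports whether its word is heavy. Next consider an edge from $(F,U)$ to $(F',U\setminus\{i\})$. Form a graph $\Gamma$ on the words of encoder $i$ by joining $x_i\ne x_i'$ whenever $x,x'\in F'$ have the same words outside $U$ and the same bin indices in $U\setminus\{i\}$. This graph does not depend on $f_i$.

In Case 1, $\Gamma$ has at most $e^{ns}\le M_i$ nonisolated vertices. If instead coordinate $i$ is light, then with probability $1-o(1)$ every degree of $\Gamma$ is at most

$$
e^{n\Delta}L(U\setminus\{i\},\{i\})
\overset{(a)}{\le}n^{2K}e^{n\Delta}\max_{C\subseteq U\setminus\{i\}}e^{n(g_{C\cup\{i\}}-R_C)}
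\overset{(b)}{\le}n^{2K}M_i.
$$

Here (a) is Lemma 1 applied to $F$, and (b) holds because $R_{C\cup\{i\}}-g_{C\cup\{i\}}\ge\Delta$ by the choice of $S$.

In either case, condition on the other binnings and apply (10) to $f_i$. With probability $1-o(1)$, every vertex of $\Gamma$ has at most $n^{2K+2}$ neighbors in its own bin. Let $\mathcal G_n$ be the event that this holds for all the graphs $\Gamma$. On $\mathcal G_n$, color each $\Gamma$ greedily with $n^{2K+2}+1$ colors so that neighbors in the same bin receive different colors. Encoder $i$ reports this color. Since the tree has bounded size, the tags take $n^{O(1)}$ values.

Suppose that $x,x'\in G_n$ have the same bin indices and tags. The reports of heaviness force them along the same path of the tree. By induction along this path, the colors force them to agree outside $U$ at every node $(F,U)$. At a closed leaf, therefore, $x=x'$, and we let $\mathcal B_x$ be empty.

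If $x$ ends in an open leaf $(F,U)$, let $\mathcal B_x$ be the event that another tuple of $F$ agrees with $x$ outside $U$ and has the same bin indices. Sorting such tuples by the set $A$ of coordinates in which they differ from $x$, we obtain

$$
\Pr(\mathcal B_x)\le\sum_{\emptyset\ne A\subseteq U}\frac{\deg_A(F)}{M_A}\le2^Ke^{-n(R_S-g_S)}\le2^Ke^{-n(R_S-h_S)}.
$$

Since $R_S<\Theta_S(g)+\delta\le\Theta_S(h)+\delta$, this proves (12). ∎

**Theorem 1.** *Every general source with a finite entropy profile $H$ satisfies, for all $R$,*

$$
E_-(R;H)\le E(R)\le E_+(R;H).
$$

*Proof:* Suppose that codes of rates $R$ have exponent at least $d$. Their sets of correctly decoded tuples are $d$-typical and satisfy $\deg_S\le M_S$. Hence $H_S(d)\le R_S$ for all $S$, which gives the upper bound.

For the lower bound, fix $0<E<E_-(R;H)$ and $\delta>0$. Put $d_j=j\delta$ and $m=\lceil E/\delta\rceil$. For $1\le j\le m$, choose $d_j$-typical sets $G_{n,j}$ that attain (3) for all $S$. By taking unions, we may assume

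$$
\emptyset=G_{n,0}\subseteq G_{n,1}\subseteq\dots\subseteq G_{n,m}.
$$

Use one random binning at rates $R_i'=R_i+3\delta$. For large $n$, apply Lemma 2 to each $G_{n,j}$, with $h_A=H_A(d_j)+\delta$ for $A\ne\emptyset$.

If $R'_S<\Theta_S(h)+\delta$, then $R_S<\Theta_S(H(d_j))$ by (6). In that case (8) gives

$$
[R'_S-h_S]^+\ge[R_S-H_S(d_j)]^+\ge E-d_j.
$$

So the events of Lemma 2 for $G_{n,j}$ satisfy $\Pr(\mathcal B_{x,j})\le2^Ke^{-n(E-d_j)}$.

Each encoder sends its bin index and its tags for all $j$. The decoder outputs a matching tuple from $G_{n,j}$ with $j$ as small as possible. On the intersection of the $m$ events $\mathcal G_n$, the error probability is at most

$$
Z=P_n(G_{n,m}^c)+\sum_{j=1}^m\ \sum_{x\in G_{n,j}\setminus G_{n,j-1}}P_n(x)1\{\mathcal B_{x,j}\}.
$$

Moreover,

$$
\mathbb EZ\le e^{-nE+o(n)}+\sum_{j=1}^me^{-nd_{j-1}+o(n)}e^{-n(E-d_j)}=e^{-n(E-\delta)+o(n)}.
$$

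By Markov's inequality, some binning in that intersection has $Z\le2\mathbb EZ$. The tags have zero rate. Letting $\delta\to0$ and $E\to E_-(R;H)$ slowly with $n$ completes the proof. ∎

For the converse we need sets on which every code has many collisions. The choice (4) makes the number of collisions exceed the logarithm of the number of codes, while keeping all degrees within their limits.

**Lemma 3.** *Fix a monotone vector $h$ and a nonempty $S$, and put $V=\lceil e^{nh_S}\rceil$. For all large $n$ there is a nonempty set $W_n$ of tuples such that*

$$
\deg_A(W_n)\le8n^2e^{nh_A}\quad\text{for all }A,\tag{14}
$$

*and the following holds. For every integer $M$ with $2V\le M\le n^{-3}e^{n\Theta_S(h)}$, every code with $M_S\le M$ fails on at least a fraction $V/(128M)$ of $W_n$.*

*Proof:* Put $\sigma=\sigma_S(h)$, $N=\lceil e^{n\sigma}\rceil$ and $T=\lceil e^{n(h_{\mathcal K}-h_S)}\rceil$. For each $t\in\{1,\dots,T\}$, draw $2V$ independent uniform points of $\{1,\dots,N\}^S$. Complete each point to a tuple by setting all coordinates outside $S$ equal to $t$. (If $S=\mathcal K$, then $T=1$.) Let $W_n$ be the set of tuples obtained. We show that it has the required properties with probability $1-o(1)$.

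*Degrees.* Fix the words outside $A$, and put $B=S\setminus A$. If $A\supseteq\mathcal K\setminus S$, then $A=\mathcal K\setminus B$. By (4), the expected number of matching draws is at most

$$
2TV/N^{|B|}\le8e^{n(h_{\mathcal K}-|B|\sigma)}\le8e^{nh_A}.
$$

Otherwise $t$ is fixed, and the expected number is at most

$$
2V/N^{|B|}\le4e^{nh_{S\setminus B}}\le4e^{nh_A}.
$$

Now (14) follows from (10).

*Collisions for one code.* Fix $M$ and the partitions of $\{1,\dots,N\}$ induced by the encoders in $S$. They divide $\{1,\dots,N\}^S$ into at most $M$ boxes. Let $Y$ be the number of draws that fall in the same box as an earlier draw with the same $t$. Put $\lambda=TV^2/(16M)$. We claim that

$$
\Pr\{Y<\lambda/2\}\le2e^{-\lambda/8}.\tag{15}
$$

Generate each draw from a uniform point of $[0,1)$, in such a way that the boxes correspond to intervals. An interval of length $p$ contains $\lfloor2Mp\rfloor$ disjoint slots of length $1/(2M)$. There are thus at least $M$ slots, and we keep exactly $M$ of them. Two draws in the same slot lie in the same box.

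For each $t$, expose the first $V$ draws. Given the earlier draws, each of them lands in a slot not yet occupied for this $t$ with probability at least $(M-V)/(2M)\ge1/4$. By comparison with a binomial variable, at least $TV/8$ pairs $(t,\text{slot})$ become occupied, except with probability $e^{-TV/32}\le e^{-\lambda}$.

When this happens, the remaining draws hit these occupied pairs independently, and the expected number of hits is at least

$$
\frac{TV}8\cdot\frac V{2M}=\lambda.
$$

The lower-tail bound proves (15).

*All codes.* There are at most $N^{KN}e^{O(n)}=e^{O(nN)}$ choices of the partitions and of $M$. By (5) and the upper limit on $M$,

$$
\lambda\ge n^3e^{n\sigma}/16\ge n^3N/32.
$$

Hence, with probability $1-o(1)$, we have $Y\ge\lambda/2$ for all these choices at once.

*Repeated draws.* Let $Y_0$ be the number of draws that equal an earlier draw with the same $t$. Then $\mathbb EY_0\le2TV^2/N^{|S|}$. The first expression in (4) gives $|S|\sigma\ge\Theta_S(h)$, so that $N^{|S|}\ge n^3M$. By Markov's inequality, with probability at least $1-1/n$,

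$$
Y_0\le2nTV^2/N^{|S|}\le32\lambda/n^2
$$

for all permitted $M$.

Finally, $|W_n|=2TV-Y_0$. A decoder recovers at most one tuple from each occupied pair $(t,\text{box})$, and there are $2TV-Y$ such pairs. For large $n$ it therefore fails on at least $Y-Y_0\ge\lambda/4$ tuples. This is a fraction of at least $\lambda/(8TV)=V/(128M)$. ∎

**Theorem 2.** *Let $H$ be admissible and let $c\in[0,\infty]$. There is a general source with entropy profile $H$ such that*

$$
E(R)=\min\{E_-(R;H)+c,\ E_+(R;H)\}\quad\text{for all }R.\tag{16}
$$

*If $H$ is bounded, its alphabets can be taken finite. In particular, the values of $E(R)$ over all sources with profile $H$ fill exactly the interval $[E_-(R;H),E_+(R;H)]$.*

*Proof:* Enumerate as $(S_l,d_l)$, $l\ge1$, all pairs consisting of a nonempty subset of $\mathcal K$ and a positive rational number. We attach two sets to each pair.

- $W_{l,n}$ is the set of Lemma 3 for $S_l$ and $h=H(d_l)$.
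- $D_{l,n}$ consists of $\lceil e^{nH_{S_l}(d_l)}\rceil$ tuples. In the $a$th tuple, the coordinates in $S_l$ equal $a$ and the others equal 1.

Both sets satisfy (14) with $h=H(d_l)$. For $D_{l,n}$, this is because $\deg_A(D_{l,n})=1$ unless $A\supseteq S_l$.

Let $l(n)\le n$ tend to infinity so slowly that $W_{l,n}$ exists for all $l\le l(n)$, and that $\sum_{l\le l(n)}e^{-nd_l}$ is at most $1/2$ and tends to zero. For each $l\le l(n)$, the source is uniform on $D_{l,n}$ with probability $e^{-nd_l}$, and uniform on $W_{l,n}$ with probability $e^{-n(d_l+c)}$. With the remaining probability it emits one fixed tuple.

We relabel the words so that different pieces use disjoint sets of words. Every encoder then knows which piece occurred. If $H$ is bounded, only $e^{O(n)}$ words are used, so finite alphabets suffice.

*The profile.* The fixed tuple and the pieces with $d_l\le d$ form a set whose complement has probability at most $2ne^{-nd}$. Its degrees are at most $1+16n^3e^{nH_A(d)}$. So the profile is at most $H$.

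Conversely, let $d_l<d$. For large $n$, any $d$-typical set contains at least half of $D_{l,n}$, whose tuples agree outside $S_l$. The $S_l$-component of the profile at $d$ is therefore at least $H_{S_l}(d_l)$. By left-continuity, the profile equals $H$.

*Upper bound in (16).* Theorem 1 gives $E(R)\le E_+(R;H)$. It remains to show that $R_S<\Theta_S(H(d))$ implies

$$
E(R)\le c+d+[R_S-H_S(d)]^+.\tag{17}
$$

By left-continuity, we may assume that $(S,d)=(S_l,d_l)$ for some $l$. If $R_S<H_S(d)$, then $E(R)\le E_+(R;H)\le d$.

Otherwise take $R_S<r<\Theta_S(H(d))$ and $M=\lfloor e^{nr}\rfloor$. For large $n$, Lemma 3 applies to any sequence of codes of rates $R$, and gives

$$
P_e^{(n)}\ge\tfrac1{128}\,e^{-n(d+c)}e^{-n(r-H_S(d))}.
$$

Letting $r\downarrow R_S$ proves (17).

*Lower bound in (16).* The encoders announce the piece, at zero rate. On $D_{l,n}$ with $H_{S_l}(d_l)\le R_{S_l}$, the encoders in $S_l$ share out the digits of their common word, and no error occurs. Every other $D_{l,n}$ has $d_l\ge E_+(R;H)$, so these pieces have total probability at most $ne^{-nE_+(R;H)}$.

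On the pieces $W_{l,n}$, use the code that Theorem 1 provides for the source with $c=0$. Their contribution to the error probability has exponent at least $c+E_-(R;H)$. ∎

*Remark 1:* For $c=0$, the fixed tuple may be replaced by the output of any given source with profile $H$. The profile remains $H$, and Theorem 1 and (17) still give $E=E_-$. Thus any source with a finite profile becomes extremal after we enlarge its alphabets and change it on an event of vanishing probability.

We can now answer the question about the functions (2). Write $J_S(\rho)=\limsup_nJ_S^{(n)}(\rho)$.

**Corollary 1.** *Let $J_S(\rho)$, $\rho>0$, be the functions of a general source with finite alphabets, and put*

$$
\hat H_S(d)=\inf_{\rho>0}\frac{J_S(\rho)+d}\rho.
$$

*Among all finite-alphabet general sources with these functions, the smallest value of $E(R)$ is $E_-(R;\hat H)$, and one source attains it for all $R$. Gallager's exponent is the same expression without the constraints $R_S<\Theta_S$:*

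$$
\max_{0\le\rho\le1}\{\rho R_S-J_S(\rho)\}=\inf_{d>0}\big\{d+[R_S-\hat H_S(d)]^+\big\}.\tag{18}
$$

*Proof:* We first show that every finite-alphabet source satisfies

$$
J_S(\rho)=\sup_{d>0}\{\rho H_S(d)-d\}.\tag{19}
$$

Let $\gamma(x)$ be the rank of $x_S$ in order of decreasing conditional probability given $x_{S^c}$, and put $b=\sum_i\ln|\mathcal X_i|$. Arikan's inequalities [15] state that

$$
(1+nb)^{-\rho}e^{nJ_S^{(n)}(\rho)}\le\mathbb E\gamma^\rho\le e^{nJ_S^{(n)}(\rho)}.
$$

The set $\{\gamma\le e^{nr}\}$ has the largest probability among sets with $\deg_S\le e^{nr}$. If $r<H_S(d)$, it follows that $\Pr\{\gamma>e^{nr}\}\ge e^{-nd}$ for infinitely many $n$. This gives "$\ge$" in (19).

If $r>H_S(d)$, it follows that $\Pr\{\gamma>e^{nr}\}\le e^{-nd+o(n)}$. Cut the range of $\gamma$ at the points $e^{n(H_S(j\delta)+\delta)}$, $1\le j\le m$, where $m\delta\ge\rho b$. Then

$$
\mathbb E\gamma^\rho\le e^{o(n)}+\sum_{j=1}^me^{n[\rho H_S(j\delta)+\rho\delta-(j-1)\delta]+o(n)}.
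$$

The supremum in (19) is nonnegative, so letting $\delta\to0$ gives "$\le$".

By (19), every source with the given functions has $H\le\hat H$. Theorem 1 then gives $E(R)\ge E_-(R;\hat H)$.

The family $\hat H$ is admissible, concave in $d$, and bounded by $b$. It also satisfies (19), because $\hat H\ge H$ and $\rho\hat H_S(d)-d\le J_S(\rho)$. So the source of Theorem 2 with profile $\hat H$ and $c=0$ has the given functions and attains the bound.

Finally, the left side of (18) equals $\max_{0\le\rho\le1}\inf_{d>0}\{d+\rho(R_S-\hat H_S(d))\}$. The expression in braces is linear in $\rho$ and convex in $d$, so the minimax theorem gives (18). ∎

*Remark 2:* Suppose that $d^*>0$ maximizes $\hat H_S(d)-d$, so that $\hat H_S(d^*)$ is a critical rate. For $\hat H_S(d^*)\le R_S<\Theta_S(\hat H(d^*))$, the $S$-term of $E_-(R;\hat H)$ equals Gallager's straight line $R_S-J_S(1)$. By (7), for the sum rate of two encoders this interval has length $\min\{\hat H_1,\hat H_2,\hat H_{12}/3\}$, evaluated at $d^*$.

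Zero-error coding of correlated sources has been studied for memoryless sources [16] and for strings at bounded Hamming distance [17]. Our lemmas settle the version in which only the degrees of the set are known.

**Corollary 2.** *For a monotone vector $h$ and rates $R$, the following are equivalent.*

1. *Every sequence of sets with $\deg_S(G_n)\le e^{nh_S+o(n)}$ for all $S$ has codes of rates $R$ that make no error on $G_n$.*
2. *$R_S\ge\Theta_S(h)$ for every nonempty $S$.*

*Proof:* Assume the second statement. Apply Lemma 2 with the rates $R_i+3\delta$ and with $h_A+\delta$ in place of $h_A$ for $A\neq\emptyset$. By (6), the maximum in (12) is over an empty set, so there is a code without errors. Let $\delta\to0$ slowly.

Conversely, let $R_S<\Theta_S(h)$. If $R_S\ge h_S$, the sets of Lemma 3 force errors. If $R_S<h_S$, take $\lceil e^{nh_S}\rceil$ tuples of the same form as in $D_{l,n}$. They force errors by counting. ∎

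*Remark 3:* Take $K=2$, $h_1=h_2=1/5$ and $h_{12}=1$, so that $\Theta_1=\Theta_2=2/5$ and $\Theta_{12}=6/5$. Let the source be uniform on the set $W_n$ of Lemma 3 with $S=\{1,2\}$, which is the edge set of a random bipartite graph. Theorem 1 and Lemma 3 give, for $R_1,R_2\ge2/5$,

$$
E(R_1,R_2)=\begin{cases}R_1+R_2-1,&1\le R_1+R_2<6/5,\\ \infty,&R_1+R_2\ge6/5.\end{cases}
$$

In the first range a joint encoder can avoid all errors. So can either encoder, if the other source is given to the decoder. Yet two separate encoders do no better than random binning.

A loss of this kind also occurs for a stationary memoryless source, if the alphabets may be infinite.

**Theorem 3.** *For every $\epsilon>0$ there is a stationary memoryless pair of sources on countably infinite alphabets with*

$$
|E(1,1)-8.4|<\epsilon,
$$

*while each of the following three systems attains an exponent greater than $10-\epsilon$: joint encoding at rate 2, and encoding of either source at rate 1 with the other source known to the decoder.*

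*Proof:* Take $h_1=h_2=1/20$ and $h_{12}=1/5$, so that $\Theta_1=\Theta_2=1/10$ and $\Theta_{12}=1/4$. Let $W_k$ be the sets of Lemma 3 with $S=\{1,2\}$. Fix a small $\eta>0$. Choose $k_0$ so large that $W_k$ exists and $8k^2\le e^{\eta k}$ for all $k\ge k_0$, and that $\sum_{k\ge k_0}e^{-\eta k}\le\eta/2$.

A letter of the source has *scale* $k\ge k_0$ with probability $e^{-k}$, and is then uniform on $W_k$. Otherwise it has scale 0 and is a fixed pair. Different scales use disjoint symbols. Scale 0 has probability at least $e^{-\eta}$, and the scale $\kappa$ of a letter satisfies $\mathbb Ee^{(1-\eta)\kappa}\le e^\eta$.

Let $G_n$ consist of the blocks whose scales sum to at most $nD$. Then $P_n(G_n^c)\le e^{-n[(1-\eta)D-\eta]}$. Summing (14) over the possible vectors of scales gives

$$
\deg_A(G_n)\le\sum_{k_1+\dots+k_n\le nD}e^{(h_A+\eta)\sum_tk_t}
\le e^{n(h_A+2\eta)D}\Big(1+\sum_{k\ge k_0}e^{-\eta k}\Big)^n
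\le e^{n[(h_A+2\eta)D+\eta]}.
$$

Taking $D=(d+\eta)/(1-\eta)$, we see that the profile is finite and that $H_A(d)\le h_Ad+O(\eta)$ for $d\le11$.

Values $d>11$ contribute more than 11 to (8), so consider $d\le11$. At $R=(1,1)$, the constraint for a single encoder requires $d>10-O(\eta)$. The constraint for the pair requires $d>8-O(\eta)$, and then

$$
d+[2-H_{12}(d)]^+\ge2+\tfrac45d-O(\eta)\ge8.4-O(\eta).
$$

Theorem 1 gives $E(1,1)\ge8.4-O(\eta)$.

At $R=(1,10)$, no group containing encoder 2 satisfies its constraint for $d\le11$. Hence $E(1,10)\ge10-O(\eta)$, and a decoder that knows the second source does at least as well. The same holds with the sources interchanged. Also $H_{12}(d)\le2$ for some $d=10-O(\eta)$, which settles joint encoding.

For the upper bound, put $k=\lceil n(8+5\eta)\rceil$ and $M=\lfloor e^{n(2+\eta)}\rfloor$. For large $n$ we have $2\lceil e^{k/5}\rceil\le M\le k^{-3}e^{k/4}$. Condition on the event that the first letter has scale $k$ and all other letters have scale 0. By Lemma 3, any sequence of codes of rates $(1,1)$ satisfies, for large $n$,

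$$
P_e^{(n)}\ge e^{-k}e^{-n\eta}\,\frac{e^{k/5}}{128M}.
$$

So $E(1,1)\le8.4+6\eta$. Taking $\eta$ small enough completes the proof. ∎

## IV. Conclusions and Discussions

For finite-alphabet general sources, Corollary 1 says exactly how tight Gallager's method is. The contribution of a layer and a group of encoders is unavoidable in the worst case when $R_S<\Theta_S$, and it can always be removed otherwise. With one encoder, $\Theta_1(h)=h_1$, so the two bounds of Theorem 1 coincide. With several encoders they can differ, and the entropy profile determines the reliability function precisely at those rates where they agree.

Any further improvement must use information about the source beyond the functions (2). The expurgated bounds for memoryless sources do this through the product structure of the distribution.

We have not decided whether the loss in Theorem 3 can occur for a memoryless source with finite alphabets. The union bound in Lemma 3 needs more randomness in the source than there is freedom in the code, and the powers of one fixed finite graph do not provide it. That case requires a different converse.
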